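# The sharp extremal delay for the causal tail coefficient in heavy-tailed autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal tail coefficient for time series equals one when extremes of one series are followed, within $p$ steps, by extremes of another. We determine how large the extremal delay $p$ must be. We consider stable vector autoregressions of order $q\ge2$ in $m$ series, two of them observed, with coefficients of any sign and iid regularly varying noise that has a density. The coefficient is applied to absolute values. We prove that the hypothesis that it equals one admits a pointwise consistent test if and only if $p\ge mq-1$. For two series the bound is $2q-1$, so the delay $p=q$ of the existing theory is too short. Below the bound, every test fails in an explicit (non-generic) one-parameter family with known noise, and no consistent estimator has a guaranteed rate. For the rank estimator with $\lfloor n^\gamma\rfloor$ extremes and delays $n^{o(1)}$, we also find all delays and thresholds that give consistent causal discovery under the extremal causal condition. One such choice needs no knowledge of $m$, $q$ or the noise law.

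**Keywords:** Granger causality, causal tail coefficient, extremal delay, heavy tails, hidden confounders, consistent testing

## 1 Introduction

A cause precedes its effect, and every method of causal discovery in time series must decide how long to wait for that effect. In an autoregression of order $q$, a direct influence acts within $q$ steps. It is therefore natural to look $q$ steps ahead.

Methods based on extremes look ahead only from the largest observations of the potential cause. Gnecco et al. (2021) introduced the causal tail coefficient for structural causal models, and Bodik et al. (2024) carried it over to time series. Later versions condition on the past (Bodik and Pasche, 2024) or treat compound extremes (Yin et al., 2025). For independent observations, Bücher and Krali (2026) prove asymptotic normality and construct confidence graphs. Leimenstoll and Schienle (2026) study identification and tests under unequal tail indices. Routh (2026) recovers ancestral relations in monotone homogeneous models by comparing a ratio statistic with a vanishing threshold.

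This paper asks how far the results of Bodik et al. (2024) for coefficients of arbitrary sign can be improved. The answer is governed by the number $mq-1$, where $m$ counts the observed and hidden series. From this delay on, their estimator gives a consistent test. At any shorter delay, and for $q\ge2$, no statistic does.

The rest of this section reviews earlier work, gives an example and fixes notation. Section 2 treats the population coefficient. Section 3 contains the main results, Theorem 3 on testing and Theorem 4 on the choice of delay and threshold. Auxiliary results are in Appendix A and the proofs are in Appendix B.

### 1.1 Existing work on the extremal delay and on testing

Let $(\mathbf X,\mathbf Y)$ be stationary, and let $F$ be the distribution function of $|Y_0|$. We write
$$
\Gamma(p)=\lim_{v\to\infty}\mathbb E\Big[\max_{0\le l\le p}F(|Y_l|)\ \Big|\ |X_0|>v\Big],\qquad p\ge1.
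$$
This is the coefficient $\Gamma^{time}_{|\mathbf X|\to|\mathbf Y|}(p)$ of Bodik et al. (2024). Their Theorem 3 gives $\Gamma(q)=1$ for a heavy-tailed bivariate VAR$(q)$ model with a one-way link from $\mathbf X$ to $\mathbf Y$. It assumes an *extremal causal condition*, and their Example 2 shows that some condition is needed. Their Theorem 4 shows that a hidden common cause with the same noise law cannot by itself produce the value one.

In practice they declare a link when an estimate of the coefficient exceeds a threshold near $0.9$. They ask whether the hypothesis that the coefficient equals one can be tested rigorously, and whether another consistent statistic can reduce the negative bias of their estimator. We answer the first question for linear models with real coefficients, and show that at short delays no statistic has a guaranteed rate.

Two classical ideas enter the proofs. The first is that finitely many zero impulse responses force all later ones to vanish (Lütkepohl, 2005, Section 2.3; see also Dufour and Renault, 1998). The second is that topology limits consistent testing, with the rationality of a mean as the standard example (Cover, 1973; Dembo and Peres, 1994). What is new is that the causal tail coefficient meets this obstruction, and that it does so up to an exact delay. Bodik and Pasche (2024) discuss a no-free-lunch theorem for general tests of Granger and extremal causality. The obstruction found here occurs inside a linear model with a single unknown parameter.

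### 1.2 Motivating example and the main idea

For $\varphi\in(0,\pi/2)$ and iid Cauchy noise, consider
$$
X_t=(\cos\varphi)X_{t-1}-\tfrac14X_{t-2}+\varepsilon^X_t,\qquad
Y_t=-\tfrac14Y_{t-2}+X_{t-1}+\varepsilon^Y_t. \tag{1}
$$
The order is $2$, the link acts after one step, and no factor cancels in the transfer function. Let $a_i$ and $d_i$ be the responses of $X_i$ and $Y_i$ to $\varepsilon^X_0$. For $\varphi=\pi/3$ they are as follows.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $2^ia_i$ | 1 | 1 | 0 | −1 | −1 | 0 | 1 | 1 | 0 | −1 | **−1** | 0 | 1 | 1 |
| $2^{i-1}d_i$ | 0 | 1 | 1 | −1 | −2 | 0 | 2 | 1 | −1 | −1 | **0** | **0** | **0** | 1 |

Ten steps after a very large shock, $\mathbf X$ is still extreme, but the next three values of $\mathbf Y$ carry no trace of the shock. Hence $\Gamma(2)<1$. Lemma 1 below shows that, in model (1),
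$$
\Gamma(2)=1\iff \varphi/\pi\text{ is irrational},\qquad\text{whereas }\Gamma(3)=1\text{ for all }\varphi .
$$
Testing $\Gamma(2)=1$ thus means testing whether a frequency is irrational. One more step of delay removes the difficulty.

### 1.3 Preliminaries and notation

Throughout, $\varepsilon$ is a real random variable with a density, and its tail $H(x)=\mathbb P(|\varepsilon|>x)$ is regularly varying with index $-\theta<0$. Its law is arbitrary but fixed. Pareto, Cauchy and Student laws are examples.

We write $L$ for the lag operator and $\mathbb 1(\cdot)$ for an indicator. The letters $c,C$ denote positive constants that may depend on the model. A subset of an interval is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is dense and uncountable.

## 2 The causal tail coefficient with real-valued coefficients

### 2.1 Models

**Definition 1.** For $m\ge2$ and $q\ge1$, the class $\mathcal M(m,q)$ consists of the stationary $m$-dimensional processes
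$$
\mathbf W_t=\sum_{l=1}^q\Phi_l\mathbf W_{t-l}+(\sigma_1\varepsilon^1_t,\dots,\sigma_m\varepsilon^m_t)^\top .
$$
Here the $\varepsilon^j_t$ are iid copies of $\varepsilon$, the $\sigma_j$ are non-zero, and the real matrices $\Phi_l$ satisfy $\Delta(z):=\det(I_m-\sum_l\Phi_lz^l)\ne0$ for $|z|\le1$. The first two coordinates are $\mathbf X$ and $\mathbf Y$, and the others are hidden. Draw an edge $j\to j'$ if some $\Phi_l$ has a non-zero entry $(j',j)$. One series *causes* another if a directed path leads from the first to the second.

The $\sigma_j$ only fix units of measurement, and they equal one unless stated otherwise. The class contains all lower orders. It also contains all lower dimensions, after adding independent noise series.

Each model has a causal representation
$$
X_t=\sum_{j=1}^m\sum_{i\ge0}a_{j,i}\,\varepsilon^j_{t-i},\qquad
Y_t=\sum_{j=1}^m\sum_{i\ge0}d_{j,i}\,\varepsilon^j_{t-i},
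$$
with geometrically decaying coefficients and $a_{1,0}=\sigma_1$. If $\mathbf X$ does not cause $\mathbf Y$, then $d_{1,i}=0$ for all $i$.

**Definition 2.** The *extremal causal condition* holds if there is $r\in\{0,\dots,q\}$ such that $a_{j,i}\ne0$ implies $d_{j,i+r}\ne0$, for all $j$ and $i$.

The condition implies that $\mathbf X$ causes $\mathbf Y$. It holds if all coefficients are non-negative and $\mathbf X$ enters the equation of $\mathbf Y$. It coincides with the condition of Bodik et al. (2024) in their setting, the bivariate model without feedback:
$$
A(L)X_t=\sigma_1\varepsilon^1_t,\qquad B(L)Y_t=D(L)X_t+\sigma_2\varepsilon^2_t. \tag{2}
$$
Here $A,B,D$ are polynomials of degree at most $q$, with $A(0)=B(0)=1$ and $D(0)=0$.

### 2.2 Silent shocks and common causes

**Definition 3.** A *shock* is a pair $(j,i)$ with $a_{j,i}\ne0$. It is *$p$-silent* if $d_{j,i}=\dots=d_{j,i+p}=0$.

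Thus a silent shock enters $X_0$ but none of $Y_0,\dots,Y_p$.

**Proposition 1.** *In every model of $\mathcal M(m,q)$, the limit $\Gamma(p)$ exists and equals $1-w_pr_p$, where*
$$
w_p=\frac{\sum_{(j,i)\ p\text{-silent}}|a_{j,i}|^\theta}{\sum_{j,i}|a_{j,i}|^\theta},\qquad r_p=1-\mathbb E\max_{0\le l\le p}F(|Y_l|)>0 .
$$
*In particular, $\Gamma(p)=1$ if and only if no shock is $p$-silent. If $\mathbf X$ does not cause $\mathbf Y$, then $\Gamma(p)<1$.*

This is the signed analogue of the single-big-jump computations of Gnecco et al. (2021) and Bodik et al. (2024, Proposition 2).

One might hope to overcome silent shocks by replacing the maximum with a better function of the *window* $(X_0,Y_0,\dots,Y_p)$. If hidden common causes are allowed, this cannot succeed.

**Theorem 1.** *In model (2), the following are equivalent for every $p\ge1$.*

1. *$\Gamma(p)<1$.*
2. *For some $q'$, there is a model $(\mathbf X',\mathbf Y',\mathbf Z)$ in $\mathcal M(3,q')$ in which neither $\mathbf X'$ nor $\mathbf Y'$ causes another series, and $(X_0',Y_0',\dots,Y_p')$ has the same law as $(X_0,Y_0,\dots,Y_p)$.*

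The proof, given in Appendix B, replaces a silent shock by an independent copy. In model (2), the coefficient therefore detects every link that the law of the window can distinguish from confounding.

### 2.3 The sharp extremal delay

**Theorem 2.**

1. *In $\mathcal M(m,q)$, if $\Gamma(p)=1$ for some $p$, then $\Gamma(p)=1$ for all $p\ge mq-1$.*
2. *For all $m,q\ge2$, some model in $\mathcal M(m,q)$ has $\Gamma(mq-2)<1=\Gamma(mq-1)$.*
3. *In model (2) with $D\ne0$, we have $\Gamma(2q-1)<1$ if and only if $A\ne1$ and $AB$ divides $D$.*

The proof is in Appendix B. At delay $2q-1$, part 3 replaces the extremal causal condition by an exact divisibility criterion. Example 2 of Bodik et al. (2024) has $B=1$ and $D=zA$. Complete cancellations of this kind are the only failures in model (2) that a longer delay cannot repair.

**Example 1.** Let $q\ge2$, $0<|\beta|<1$ and
$$
X_t=\beta X_{t-q}+\varepsilon^1_t,\qquad Y_t=-\beta Y_{t-q}+X_{t-q+1}+\varepsilon^2_t .
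$$
Then $a_{1,qi}=\beta^i$, while $d_{1,i}\ne0$ only for $i\equiv q-1 \pmod{2q}$. For $q-1\le p\le2q-2$, the silent shocks are those at odd multiples of $q$. Hence $w_p=|\beta|^\theta/(1+|\beta|^\theta)$, so almost half of the extremes of the cause can go unanswered.

The lower bounds use the following generalization of (1).

**Model 1.** Let $m,q\ge2$. Choose real polynomials $A_0$ and $B$ with constant term one and degrees $(m-1)q-2$ and $q$. Require that $A_0B$ has simple zeros, each equal to twice a root of unity. (Use conjugate pairs. For odd degrees, give $A_0$ the zero $2$ and $B$ the zero $-2$.) Fix a non-empty open interval $I\subset(0,\pi)$ on which $(A_0B)(2e^{\mathrm i\varphi})\ne0$. For $\varphi\in I$, put
$$
A_\varphi(z)=(1-z\cos\varphi+z^2/4)A_0(z)=1-\sum_{l=1}^{(m-1)q}f_lz^l .
$$
With $Z^0=X$, hidden series $Z^1,\dots,Z^{m-2}$ and the convention $Z^{m-1}=0$, define
$$
Z^s_t=\sum_{l=1}^qf_{sq+l}X_{t-l}+Z^{s+1}_{t-q}+\xi^s_t\quad(0\le s\le m-2),\qquad
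B(L)Y_t=X_{t-q+1}+\varepsilon^2_t,
$$
where $(\xi^0,\dots,\xi^{m-2})=(\varepsilon^1,\varepsilon^3,\dots,\varepsilon^m)$.

**Lemma 1.** *Model 1 belongs to $\mathcal M(m,q)$ and has the following properties.*

1. *$\Gamma(mq-1)=1$ for every $\varphi\in I$.*
2. *$\Gamma(mq-2)=1$ if and only if $\varphi/\pi$ is irrational.*
3. *For all but countably many $\varphi$, the extremal causal condition holds with $r=q-1$.*

The proof is in Appendix B.

## 3 Estimation and testing

### 3.1 Non-parametric estimator

We observe $(X_t,Y_t)$ for $1\le t\le n$. Since the noise has a density, there are almost surely no ties. Let $T_n$ be the set of times of the $k=k_n$ largest $|X_t|$, and let $\hat F$ be the empirical distribution function of the $|Y_t|$. The estimator of Bodik et al. (2024), applied to absolute values, is
$$
\hat\Gamma(p)=\frac1k\sum_{t\in T_n,\ t\le n-p}\ \max_{0\le l\le p}\hat F(|Y_{t+l}|).
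$$
We always assume that $k\to\infty$ and $k/n\to0$.

**Proposition 2.** *Consider any model in $\mathcal M(m,q)$.*

1. *For every fixed $p$, $\hat\Gamma(p)\to\Gamma(p)$ in probability.*
2. *If $\Gamma(mq-1)=1$, there is $\kappa>0$, depending on the model, such that $1-\hat\Gamma(p_n)=O_P((k/n)^\kappa)$ whenever $p_n\ge mq-1$ and $p_nk/n\to0$.*

The proof is in Appendix B. Part 1 uses the usual truncation of linear processes, as in Resnick and Stărică (1995). Within $\mathcal M(m,q)$, it removes the rate condition on the empirical distribution function in Theorem 5 of Bodik et al. (2024).

### 3.2 Testing

Consider $H_0:\Gamma(p)<1$ against $H_A:\Gamma(p)=1$. A sequence of tests is *consistent* if its error probability tends to zero in each fixed model. No uniformity is required.

**Theorem 3.** *Let $m,q\ge2$ and $p\ge1$. A consistent test on $\mathcal M(m,q)$ exists if and only if $p\ge mq-1$. More precisely:*

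1. *If $p\ge mq-1$, the test that rejects $H_0$ when $\hat\Gamma(p)\ge1-1/\log(n/k)$ is consistent.*
2. *If $p\le mq-2$, take Model 1 with order $\min(q,p+1)$. Then $H_0$ holds whenever $\varphi/\pi$ is rational. Let $\psi_n(\varphi)$ be the rejection probabilities of any tests, which may be randomized, may know the noise law, and may observe all $m$ series. If $\limsup_n\psi_n(\varphi)\le\alpha$ whenever $\varphi/\pi$ is rational, then*
$$
\liminf_{n\to\infty}\psi_n(\varphi)\le\alpha
$$
*on a residual set of $\varphi$ for which both $H_A$ and the extremal causal condition hold. The same is true along any subsequence of sample sizes.*

The proof is in Appendix B. Since $q\le2q-2$, part 2 covers the delay $p=q$ for two series and every $q\ge2$. With Cauchy noise, the alternatives that are missed satisfy all assumptions of Theorem 3 of Bodik et al. (2024).

Slow convergence at short delays is therefore not a defect of one particular statistic.

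**Consequence 1.** *In the family of Theorem 3(2), let $\tilde\Gamma_n$ be any estimator that converges in probability to $\Gamma(p)$ for every $\varphi$. For every positive sequence $\eta_n\to0$, there is a residual set of $\varphi$ on which $\Gamma(p)=1$ and*
$$
\limsup_{n\to\infty}\mathbb P_\varphi(\tilde\Gamma_n\le1-\eta_n)=1 .
$$

If $\tilde\Gamma_n\le1$, its bias at these parameters is below $-\eta_n/2$ infinitely often.

Together with Theorem 1, we obtain a lower bound for the causal question itself.

**Consequence 2.** *Let $q\ge2$ and $1\le p\le2q-2$. No rule based on $n$ independent copies of the window $(X_0,Y_0,\dots,Y_p)$ has both of the following properties.*

1. *It declares a link with probability tending to one in every model (2) that satisfies the extremal causal condition.*
2. *It declares a link with probability tending to zero in every model of $\bigcup_{q'}\mathcal M(3,q')$ in which $\mathbf X$ does not cause $\mathbf Y$.*

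Both consequences are proved in Appendix B.

### 3.3 Choice of the extremal delay and of the threshold

We now study the rule that declares a link when $\hat\Gamma(p_n)\ge\tau_n$. We call it *consistent on $\mathcal M(m,q)$* if the probability of declaring a link tends to one in every model that satisfies the extremal causal condition, and to zero in every model in which $\mathbf X$ does not cause $\mathbf Y$.

**Theorem 4.** *Let $m,q\ge2$ and $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$. Let $p_n\ge1$ be integers with $p_n=n^{o(1)}$, and let $\tau_n$ be real numbers. The rule is consistent on $\mathcal M(m,q)$ if and only if all of the following hold:*

- *(a) $p_n\ge mq-1$ for all large $n$;*
- *(b) $p_n(1-\tau_n)\to0$;*
- *(c) $n^\kappa(1-\tau_n)\to\infty$ for every $\kappa>0$.*

*Under (a)–(c), the rule declares a link with probability tending to one in every model of $\mathcal M(m,q)$ that has $\Gamma(p)=1$ for some $p$.*

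The proof is in Appendix B. Note that (a) is necessary although every link that the rule is required to find has $\Gamma(q)=1$.

Condition (b) is forced by first-order models with non-negative coefficients. A fixed threshold already fails for two independent noise series, where $\Gamma(p)=(p+1)/(p+2)$ exceeds $0.9$ once $p\ge9$.

The choice
$$
k=\lfloor\sqrt n\rfloor,\qquad p_n=\lceil\log n\rceil,\qquad\tau_n=1-(\log n)^{-2}
$$
satisfies (a)–(c) for all $m$ and $q$. It requires no knowledge of the order, the number of hidden series or the tail index.

## 4 Conclusion

For heavy-tailed autoregressions of order $q\ge2$ with real coefficients, $mq-1$ is the shortest delay at which the causal tail coefficient is guaranteed to find every link that it finds at some delay. It is also the shortest delay at which the value one can be tested consistently, and at which thresholding the rank estimator can be consistent.

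The lower bounds have two limits. First, they use autoregressive zeros of equal modulus, as in damped seasonal models. They rule out guarantees over the model class and do not describe randomly drawn coefficients. Second, they concern the coefficient and its window. They do not prevent other methods, such as regression on past values, from finding the link in (1).

Several questions remain. Which thresholds work when $p_n$ grows polynomially? How should the constants in (a)–(c) be calibrated in finite samples? Is there a finite sufficient delay for a useful class of nonlinear models with effects of both signs?

## Appendix A. Auxiliary propositions

We use two standard facts (Resnick, 1987, Lemma 4.24 and Proposition 0.8).

- **(F1)** If the $\varepsilon_\nu$ are iid copies of $\varepsilon$ and $\sum_\nu|c_\nu|^s<\infty$ for some $0<s<\min(\theta,1)$, then $\mathbb P(\sum_\nu|c_\nu\varepsilon_\nu|>x)/H(x)\to\sum_\nu|c_\nu|^\theta$.
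- **(F2)** $H(x)=x^{-\theta+o(1)}$, and $H(yx)\le2y^{-\theta/2}H(x)$ for all $y\ge1$ and all large $x$.

For $\nu=(j,i)$, write $\varepsilon_{\nu,t}=\varepsilon^j_{t-i}$. Put
$$
S=\sum_\nu|a_\nu|^\theta,\qquad M_t=\max_{0\le l\le p}|Y_{t+l}|,\qquad R_t=1-F(M_t).
$$
The function $F$ is continuous, so $R_0>0$ almost surely and $r_p=\mathbb ER_0>0$.

If $U$ is any subsum of the causal representation of $X_t$ or $Y_t$, then (F1) gives
$$
\mathbb P(|U|>x)\le CH(x),\qquad x\ge0, \tag{3}
$$
with $C$ independent of the subsum.

**Lemma 2.** *For a shock $\nu$, let $E_\nu=\{|a_\nu\varepsilon_{\nu,0}|>v\}$. As $v\to\infty$, we have $\mathbb P(E_\nu,\,|X_0|\le v)=o(H(v))$ and $\mathbb P(|X_0|>v)\sim SH(v)$. For every finite set $\mathcal N$ of shocks,*
$$
\limsup_{v\to\infty}\frac1{H(v)}\,\mathbb E\Big|\mathbb 1(|X_0|>v)-\sum_{\nu\in\mathcal N}\mathbb 1(E_\nu)\Big|\le\sum_{\nu\notin\mathcal N}|a_\nu|^\theta .
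$$

*Proof.* By independence, for every $K>0$,
$$
\mathbb P(E_\nu,\,|X_0|\le v)\le\mathbb P(v<|a_\nu\varepsilon|\le v+K)+\mathbb P(E_\nu)\,\mathbb P(|X_0-a_\nu\varepsilon_{\nu,0}|>K).
$$
The first term is $o(H(v))$. Letting $K\to\infty$ proves the first claim.

Two different events $E_\nu$ occur together with probability $O(H(v)^2)$. With the first claim, the expectation in the statement therefore equals
$$
\mathbb P(|X_0|>v)-H(v)\sum_{\nu\in\mathcal N}|a_\nu|^\theta+o(H(v)).
$$
This quantity is non-negative for every $\mathcal N$, and $\limsup_v\mathbb P(|X_0|>v)/H(v)\le S$ by (F1). The other two claims follow. ∎

**Lemma 3.** *Fix $p$. Then $\mathbb E[R_0\mid|X_0|>v]\to w_pr_p$. If $v_n\to\infty$ and $\mu_n=n\mathbb P(|X_0|>v_n)\to\infty$, then in $L^1$*
$$
\frac1{\mu_n}\sum_{t=1}^n\mathbb 1(|X_t|>v_n)\to1,\qquad\frac1{\mu_n}\sum_{t=1}^nR_t\,\mathbb 1(|X_t|>v_n)\to w_pr_p .
$$
*The first of these two limits also holds with $\mathbf Y$ in place of $\mathbf X$.*

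*Proof.* By Lemma 2 and stationarity, it suffices to treat one shock $\nu$ at a time, with the indicator $\mathbb 1(|a_\nu\varepsilon_{\nu,t}|>v)$. At $v=v_n$, the sum of these indicators is binomial with mean asymptotic to $\mu_n|a_\nu|^\theta/S$. This gives the unweighted limit.

Suppose that $\nu$ is not silent. Then some $Y_l$, $0\le l\le p$, is a non-zero multiple of $\varepsilon_{\nu,0}$ plus an independent variable. Hence $\mathbb E[R_0\mid E_\nu]\to0$, and the weighted sum has mean $o(\mu_n)$.

Suppose that $\nu=(j,i)$ is silent. Then $R_t$ is independent of $\varepsilon_{\nu,t}$, so $\mathbb E[R_0\mid E_\nu]=r_p$. This proves the claim about the conditional expectation.

For the weighted sum, define $R^K_t$ like $R_t$, but with the representation of $\mathbf Y$ truncated at lag $K$. It is also independent of $\varepsilon_{\nu,t}$. Replacing $R_t$ by $R_t^K$ therefore changes the sum by $O(\mu_n)\,\mathbb E|R_0-R_0^K|$ in $L^1$, and $\mathbb E|R_0-R^K_0|\to0$ as $K\to\infty$. The new summands lie in $[0,1]$ and are independent when more than $K+p+i$ steps apart. For fixed $K$, their sum thus has variance $O(\mu_n)$. Let $n\to\infty$ and then $K\to\infty$. ∎

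For $b>0$, choose $v(b)$ with $\mathbb P(|X_0|>v(b))=bk/n$, and let $T(b)=\{t\le n:|X_t|>v(b)\}$. By (F2), $v(b)=(n/k)^{1/\theta+o(1)}$. One of the sets $T_n$ and $T(b)$ always contains the other, so Lemma 3 gives
$$
\mathbb P\big(T(\tfrac12)\subset T_n\subset T(2)\big)\to1,\qquad|T_n\,\triangle\,T(1)|=o_P(k). \tag{4}
$$
Put $\hat R_t=1-\hat F(M_t)$ for $t\le n-p$, and $\hat R_t=1$ otherwise. Then
$$
1-\hat\Gamma(p)=\frac1k\sum_{t\in T_n}\hat R_t. \tag{5}
$$

**Lemma 4.** *An $(mq-1)$-silent shock is $p$-silent for every $p$. If there is no such shock, then there are $c>0$ and $\lambda\in(0,1)$ such that every shock $(j,i)$ satisfies*
$$
\max_{0\le l<mq}|d_{j,i+l}|\ge c\lambda^i .
$$

*Proof.* Write $\Delta(z)=\sum_{l=0}^e\Delta_lz^l$, where $\Delta_0=1$, $\Delta_e\ne0$ and $e\le mq$. By Cramer's rule, $\Delta(z)\sum_id_{j,i}z^i$ is a polynomial of degree at most $(m-1)q$. Hence
$$
\sum_{l=0}^e\Delta_l\,d_{j,i-l}=0\qquad(i\ge mq).
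$$
So $mq$ consecutive zeros are followed only by zeros, which is the first claim.

For the second claim, fix $j$. The maximum is positive for each shock, so any finite set of indices $i$ can be absorbed in $c$. If $(d_{j,i})_i$ is eventually zero, then there are only finitely many shocks $(j,i)$, since none is silent.

Otherwise $e\ge1$. For $i\ge mq$, the vectors $u_i=(d_{j,i},\dots,d_{j,i+e-1})^\top$ satisfy $u_{i+1}=Gu_i$, where the companion matrix $G$ has determinant $\pm\Delta_e\ne0$. Also $u_{mq}\ne0$. Therefore $\|u_i\|\ge\|G^{-1}\|^{-(i-mq)}\|u_{mq}\|$. ∎

**Lemma 5.** *If no shock is $(mq-1)$-silent, then for some $\kappa>0$,*
$$
\mathbb P\Big(|X_0|>v,\ \max_{0\le l<mq}|Y_l|\le\sqrt v\Big)=O(v^{-\kappa}H(v)).
$$

*Proof.* Choose $\rho\in(0,1)$ and $C_1$ with $|a_{j,i}|\le C_1\rho^{2i}$, and put $c_1=(1-\rho)/(mC_1)$. If $|X_0|>v$, then some shock $\nu=(j,i)$ satisfies
$$
|\varepsilon_{\nu,0}|>c_1\rho^{-i}v. \tag{6}
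$$
Take $c,\lambda$ from Lemma 4, and let $K=\lfloor\log v/(4\log(1/\lambda))\rfloor$, so that $\lambda^K\ge v^{-1/4}$.

By (F2), the events (6) with $i>K$ have total probability $O(\rho^{K\theta/2}H(v))$. This is of the required order.

For $i\le K$, choose $l<mq$ with $|d_{j,i+l}|\ge cv^{-1/4}$. Under (6), $|d_{j,i+l}\varepsilon_{\nu,0}|>2\sqrt v$ for large $v$. If also $|Y_l|\le\sqrt v$, then $|Y_l-d_{j,i+l}\varepsilon_{\nu,0}|>\sqrt v$. This difference is independent of $\varepsilon_{\nu,0}$. By (3), these shocks contribute at most $Cm(K+1)H(c_1v)H(\sqrt v)$, which is also of the required order. ∎

## Appendix B. Proofs

### Proof of Proposition 1

The formula is the first claim of Lemma 3. If $\mathbf X$ does not cause $\mathbf Y$, then the shock $(1,0)$ is $p$-silent. ∎

### Proof of Theorem 1

The value $\Gamma(p)$ depends only on the law of the window. So statement 2 implies statement 1 by Proposition 1.

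Conversely, let $\Gamma(p)<1$. In model (2), $\mathbf X$ depends only on $\varepsilon^1$, so some shock $(1,i)$ is $p$-silent. Write $a=a_{1,i}$. Take an independent noise sequence $\varepsilon'$, and set
$$
Z_t=X_{t+1},\qquad Y'_t=Y_t,\qquad X'_t=X_t-a\varepsilon^1_{t-i}+a\varepsilon'_t .
$$
These series satisfy
$$
\begin{aligned}
X'_t&=Z_{t-1}-(a/\sigma_1)A(L)Z_{t-1-i}+a\varepsilon'_t,\\
B(L)Y'_t&=D(L)Z_{t-1}+\sigma_2\varepsilon^2_t,\\
A(L)Z_t&=\sigma_1\varepsilon^1_{t+1}.
\end{aligned}
$$
The noise variables $\varepsilon'_t,\varepsilon^2_t,\varepsilon^1_{t+1}$ are iid, and the determinant of the system is $AB$. So this is a model in $\mathcal M(3,q+i+1)$ in which neither $\mathbf X'$ nor $\mathbf Y'$ causes another series.

The variable $\varepsilon^1_{-i}$ appears in none of $Y_0,\dots,Y_p$. Replacing it by $\varepsilon'_0$ in $X_0$ therefore preserves the law of the window. ∎

### Proof of Lemma 1

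Substituting the hidden series one after another gives
$$
A_\varphi(L)X_t=\sum_{s=0}^{m-2}\xi^s_{t-sq}.
$$
The same substitution shows that the first coordinate $x$ of a null vector of $I_m-\sum_l\Phi_lz^l$ satisfies $A_\varphi(z)x=0$. For $|z|<2$ this forces $x=0$, and then the other coordinates vanish too. Thus $\Delta(z)\ne0$ for $|z|<2$, and the model is stable.

Write $h(z)=1/(A_\varphi(z)B(z))=\sum_ih_iz^i$, with $h_i=0$ for $i<0$. The responses of $\mathbf X$ and $\mathbf Y$ to $\xi^s$ have generating functions
$$
z^{sq}/A_\varphi(z)\qquad\text{and}\qquad z^{sq+q-1}h(z). \tag{7}
$$
The series $\mathbf X$ does not respond to $\varepsilon^2$.

*Part 1.* The function $h$ is not a polynomial, so no shock is $p$-silent for all $p$. Apply Lemma 4 and Proposition 1.

*Part 2.* Suppose that $\varphi/\pi$ is rational. The $mq$ zeros of $A_\varphi B$ are simple, and each is twice a root of unity. Hence, for some $N$,
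$$
1-(z/2)^N=A_\varphi(z)B(z)Q(z),\qquad\deg Q=N-mq .
$$
It follows that
$$
h(z)=Q(z)\sum_{l\ge0}(z/2)^{lN},\qquad\frac1{A_\varphi(z)}=B(z)Q(z)\sum_{l\ge0}(z/2)^{lN}.
$$
The first identity gives $h_{N-mq+1}=\dots=h_{N-1}=0$. The polynomial $BQ$ has degree exactly $i^*=N-(m-1)q<N$, so the second gives $a_{1,i^*}\ne0$. By (7),
$$
d_{1,i^*+l}=h_{N-mq+1+l}=0\qquad(0\le l\le mq-2).
$$
Thus $(1,i^*)$ is $(mq-2)$-silent, and $\Gamma(mq-2)<1$.

Conversely, suppose that the shock of $\xi^s$ at lag $i$ is $(mq-2)$-silent. Then $i\ge sq$. With $N=i-sq+(m-1)q\ge1$, (7) gives $h_{N-mq+1}=\dots=h_{N-1}=0$.

The sequences $(h_{N+l})_l$ and $(h_Nh_l)_l$ agree for $-mq<l\le0$. For $l\ge1$ they satisfy the same recurrence of order $mq$, so they agree for all $l\ge0$. Consequently $(1-h_Nz^N)h(z)$ is a polynomial, and $A_\varphi B$ divides $1-h_Nz^N$. Evaluating at $2e^{\mathrm i\varphi}$ shows that $e^{\mathrm iN\varphi}$ is real. Hence $\varphi/\pi$ is rational.

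*Part 3.* The coefficient of $z^i$ in $(1-xz+z^2/4)^{-1}$ is a monic polynomial of degree $i$ in $x$. Since $1/(A_0B)$ has constant term one and does not depend on $\varphi$, each $h_i$ is a monic polynomial of degree $i$ in $\cos\varphi$. Outside a countable set of $\varphi$, all $h_i$ with $i\ge0$ are therefore non-zero. Then (7) gives the extremal causal condition with $r=q-1$. ∎

### Proof of Theorem 2

The set of $p$-silent shocks decreases with $p$. By Lemma 4, it is constant for $p\ge mq-1$. This proves part 1. Part 2 is Lemma 1 with $\varphi/\pi$ rational.

In model (2), the responses to $\varepsilon^1$ are $a(z)=\sigma_1/A(z)$ and $d(z)=\sigma_1D(z)/(A(z)B(z))\ne0$. By Lemma 4, a $(2q-1)$-silent shock exists exactly when $d$ is a polynomial and $a_{1,i}\ne0$ for some $i>\deg d$. If $A\ne1$, infinitely many $a_{1,i}$ are non-zero. If $A=1$, only $a_{1,0}$ is. This proves part 3. ∎

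### Proof of Proposition 2

The process is ergodic, so $\sup_x|\hat F(x)-F(x)|\to0$ almost surely. For fixed $p$, (4) and (5) give
$$
1-\hat\Gamma(p)=\frac1k\sum_{t\in T(1)}R_t+o_P(1).
$$
Part 1 now follows from Lemma 3.

For part 2, put $v=v(2)$. The set $T(2)$ meets the last $p_n$ times with probability at most $2p_nk/n\to0$. By (4) and (5), with probability tending to one,
$$
1-\hat\Gamma(p_n)\le1-\hat F(\sqrt v)+\frac1k\sum_{t=1}^n\mathbb 1\Big(|X_t|>v,\ \max_{0\le l<mq}|Y_{t+l}|\le\sqrt v\Big).
$$
By (3) and Lemma 5, the right side has mean $O(H(\sqrt v)+v^{-\kappa})$. Since $v=(n/k)^{1/\theta+o(1)}$, the claim follows with a different $\kappa>0$. ∎

### Proof of Theorem 3

*Part 1.* The threshold tends to one. Under $H_0$, the rejection probability therefore tends to zero by Proposition 2(1). Under $H_A$, Theorem 2 gives $\Gamma(mq-1)=1$. Proposition 2(2) then gives $1-\hat\Gamma(p)=o_P(1/\log(n/k))$.

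*Part 2.* The order $q_0=\min(q,p+1)$ satisfies $q_0\ge2$ and $q_0-1\le p\le mq_0-2$. By Lemma 1 and monotonicity in $p$, $H_0$ holds when $\varphi/\pi$ is rational. Outside a countable set $E\subset I$, the extremal causal condition holds with $r=q_0-1\le p$, and so $H_A$ holds.

We show next that the law of $(\mathbf W_1,\dots,\mathbf W_n)$ is continuous in $\varphi$ in total variation. Build all models from the same noise. The coefficients of the causal representation are continuous in $\varphi$. By Cauchy's estimate on $|z|=3/2$, they are $O((2/3)^i)$ locally uniformly in $\varphi$. Hence each $\mathbf W_t$ is almost surely continuous in $\varphi$.

Solving the recursion forward from time zero gives
$$
(\mathbf W_1,\dots,\mathbf W_n)=G(\varphi)\mathbf e+g(\varphi).
$$
Here $\mathbf e$ collects the noise at times $1,\dots,n$ and has a density. The matrix $G(\varphi)$ is unit triangular and continuous in $\varphi$. The vector $g(\varphi)$ depends only on earlier noise and is almost surely continuous in $\varphi$.

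The law of $G\mathbf e+g$ is continuous in total variation as a function of the invertible matrix $G$ and the vector $g$. This is clear for a continuous, compactly supported density, and it follows in general by approximation in $L^1$. Conditioning on the earlier noise and using dominated convergence proves the claimed continuity.

Thus each $\psi_n$ is continuous, and the sets
$$
O_N=\bigcup_{n\ge N}\{\varphi\in I:\psi_n(\varphi)<\alpha+1/N\}
$$
are open. Each contains every $\varphi\in I$ with $\varphi/\pi$ rational, so each is dense. The set $\bigcap_NO_N\setminus E$ is residual, and $\liminf_n\psi_n\le\alpha$ on it. The argument is unchanged if $n$ runs through a subsequence. Taking $\alpha=0$ excludes a consistent test. ∎

### Proofs of Consequences 1 and 2

For Consequence 1, apply Theorem 3(2) with $\alpha=0$ to the tests that reject when $\tilde\Gamma_n>1-\eta_n$.

For Consequence 2, take the family of Theorem 3(2) with $m=2$. It has the form (2). Let $\psi_n(\varphi)$ be the probability that a rule with property 2 declares a link. If $\varphi/\pi$ is rational, Theorem 1 shows that the window has the law of a model without a link. Hence $\psi_n(\varphi)\to0$.

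The law of one window is continuous in $\varphi$ in total variation, and so is its $n$-fold product. The argument with the sets $O_N$ now yields a model that satisfies the extremal causal condition and has $\liminf_n\psi_n=0$. So property 1 fails. ∎

### Proof of Theorem 4

Write $p=p_n$, and note that $pk/n\to0$.

**Step 1: sufficiency.** The extremal causal condition implies $\Gamma(q)=1$. If the coefficient equals one at any delay, then $\Gamma(mq-1)=1$ by Theorem 2. By (a), (c) and Proposition 2(2), we have $1-\hat\Gamma(p)=o_P(1-\tau_n)$. So the link is declared with probability tending to one.

Now suppose that $\mathbf X$ does not cause $\mathbf Y$. Put $x=1/(4(p+1))$. At most $nx+1$ times $s\le n$ satisfy $1-\hat F(|Y_s|)<x$, and each lies in at most $p+1$ windows. Hence the set $\mathcal G=\{t\le n:\hat R_t\ge x\}$ has at least $3n/4-p-1\ge n/2$ elements for large $n$.

The set $\mathcal G$ depends only on $\mathbf Y$, so it is independent of
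$$
J=\{t\le n:|\sigma_1\varepsilon^1_t|>v(1)\}.
$$
Times belong to $J$ independently, each with probability asymptotic to $bk/n$, where $b=|\sigma_1|^\theta/S$. Therefore $|J\cap\mathcal G|\ge bk/3$ with probability tending to one. Lemma 2 and (4) give $|J\setminus T_n|=o_P(k)$. By (5),
$$
\mathbb P\Big(1-\hat\Gamma(p)\ge\frac b{16(p+1)}\Big)\to1 .
$$
By (b), the probability of declaring a link tends to zero.

In the remaining steps, assume that the rule is consistent.

**Step 2: necessity of (c).** For $0<\beta<1/2$, consider
$$
X_t=\tfrac12X_{t-1}+\varepsilon^1_t,\qquad Y_t=\beta Y_{t-1}+X_{t-1}-\tfrac12X_{t-2}+\varepsilon^2_t .
$$
This is a perturbation of Example 2 of Bodik et al. (2024). We have $a_{1,i}=2^{-i}$ for $i\ge0$ and $d_{1,i}=\beta^{i-1}$ for $i\ge1$. So the extremal causal condition holds with $r=1$.

Fix $\eta\in(0,1)$ with $\theta\eta<\gamma$. Put $K=\lfloor\eta\log_2n\rfloor$ and $v=v(\frac12)=n^{(1-\gamma)/\theta+o(1)}$. Fix $\beta$ so small that $(2\beta)^Kv\to0$. Choose $y=y_n\to\infty$ with $\mathbb P(|Y_0|>2y)=n^{-\eta}$. Lemma 2, applied to $\mathbf Y$, gives $H(y)=O(n^{-\eta})$.

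The size of
$$
J=\{t\le n:\ 2^{K+1}v<|\varepsilon^1_{t-K}|\le2^{K+2}v\}
$$
is binomial, with mean $\mu_n=n^{\gamma-\theta\eta+o(1)}\to\infty$. For $t\in J$, the term containing $\varepsilon^1_{t-K}$ has modulus above $2v$ in $X_t$. In each of $Y_t,\dots,Y_{t+p}$, it has modulus at most $(4/\beta)(2\beta)^Kv$, which is below $y$ for large $n$.

The remaining terms are independent of $\varepsilon^1_{t-K}$. By (3),
$$
\mathbb P\big(|X_t|\le v\ \text{ or }\ M_t>2y\ \big|\ t\in J\big)\le CH(v)+C(p+1)H(y)\to0 .
$$
By Markov's inequality, with probability tending to one, at least $\mu_n/2$ times $t\le n$ satisfy $|X_t|>v$ and $M_t\le2y$. By (4) and Lemma 3, again with probability tending to one, all these times lie in $T_n$ and satisfy
$$
\hat R_t\ge1-\hat F(2y)\ge n^{-\eta}/2 .
$$
Hence (5) gives $\mathbb P(1-\hat\Gamma(p)\ge n^{-(\theta+2)\eta})\to1$. Consistency forces $1-\tau_n\ge n^{-(\theta+2)\eta}$ for all large $n$. Since $\eta$ can be arbitrarily small, (c) follows.

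**Step 3: necessity of (b).** For $\delta\ge1$, consider
$$
Y_t=\tfrac12Y_{t-1}+\varepsilon^2_t,\qquad X_t=\delta Y_{t-1}+\varepsilon^1_t .
$$
Here $\mathbf X$ does not cause $\mathbf Y$, and $S\ge\delta^\theta$. The law of $Q_n=n^{-1}\sum_{t\le n-p}\hat R_t$ does not depend on $\delta$. We first show that $pQ_n=O_P(1)$.

Choose $\infty=x_0>x_1>\dots>x_p=0$ with $H(2x_i)=i/p$. For $1\le i\le p$, put
$$
U_i=1-\hat F(x_i),\qquad V_i=n^{-1}\,|\{t\le n-p:M_t\le x_{i-1}\}| .
$$
By (3) and regular variation, $\mathbb EU_i\le Ci/p$. If $M_t\le x_{i-1}$, then $|\varepsilon^2_{t+l}|\le2x_{i-1}$ for $l=1,\dots,p$. Thus $\mathbb EV_i\le(1-(i-1)/p)^p\le e^{1-i}$.

Almost surely each $M_t$ lies in some interval $(x_i,x_{i-1}]$, and then $\hat R_t\le U_i$. Therefore
$$
Q_n\le\sum_{i=1}^pU_iV_i\le\Big(\sum_{i=1}^pe^{-i/2}U_i\Big)\Big(\sum_{i=1}^pe^{i/2}V_i\Big).
$$
The two factors have means $O(1/p)$ and $O(1)$. So there is $K_0$, independent of $\delta$ and $n$, with $\mathbb P(pQ_n>K_0)\le1/4$.

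Let $v=v(2)$. For large $n$, the event $|X_t|>v$ implies at least one of the following:

- $|\varepsilon^1_t|>v/2$;
- $|Y_t|>\sqrt v$;
- $|Y_{t-1}|>v/(2\delta)$ and $|\varepsilon^2_t|>\sqrt v$.

With probability tending to one, $T_n\subset T(2)\subset\{1,\dots,n-p\}$. On that event,
$$
\begin{aligned}
1-\hat\Gamma(p)\le{}&\frac1k\sum_{t\le n-p}\hat R_t\,\mathbb 1(|\varepsilon^1_t|>v/2)+\big(1-\hat F(\sqrt v)\big)\\
&+\frac1k\sum_{t\le n}\mathbb 1\big(|Y_{t-1}|>v/(2\delta),\ |\varepsilon^2_t|>\sqrt v\big).
\end{aligned}
$$
The last two terms have mean $O(H(\sqrt v))=o(1/p)$. Given $\mathbf Y$, the first term has mean $(n/k)H(v/2)Q_n$, and $(n/k)H(v/2)\to2^{\theta+1}/S$. The conditional Markov inequality gives, for every $\eta>0$,
$$
\limsup_{n\to\infty}\mathbb P\big(p(1-\hat\Gamma(p))>\eta\big)\le\frac14+\frac{2^{\theta+2}K_0}{\eta\,\delta^\theta}.
$$
For large $\delta$, the right side is below $1/2$. If $p_n(1-\tau_n)\ge\eta$ for infinitely many $n$, the rule would declare a false link with probability at least $1/2$ for infinitely many $n$. Thus $\limsup_np_n(1-\tau_n)\le0$. By (c), $\tau_n<1$ for large $n$, so (b) holds.

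**Step 4: necessity of (a).** If (a) fails, then $p_n$ equals a fixed $p\le mq-2$ along a subsequence. By (b), $\tau_n\to1$. Take the family of Theorem 3(2). When $\varphi/\pi$ is rational, Proposition 2(1) shows that the probability of declaring a link tends to zero along the subsequence. Theorem 3(2), with $\alpha=0$, gives a model that satisfies the extremal causal condition and in which this probability has lower limit zero. This contradicts consistency. ∎
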